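# Gaussian mean curvature and isostaticity in the jamming of shared-weight multilayer models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer networks whose $K$ hidden units share one weight vector and read independent Gaussian inputs. Each pattern requires its $K$ fields to lie in a region with uniformly smooth boundary, and the loss is half the squared distance to that region. We prove that the contact number at jamming is governed by the Gaussian mean curvature of the boundary. If it is negative, every local minimum of small positive energy is asymptotically isostatic. If it is positive, and the radial component of the normal has constant sign, ground states remain hypostatic as jamming is approached after the thermodynamic limit. Neither statement involves convexity: the non-convex two-unit parity machine is hypostatic at positive margin, while a large ball gives isostatic jamming. Under the same radial condition, we prove that isostatic jamming of the regularized Gibbs measure forces infinitely many levels of replica symmetry breaking, a form of dimensional reduction, and a sum rule relating forces and gaps to the curvature.

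---

A system of continuous variables jams when its constraints can no longer all be satisfied. The first question about a jamming point is how many constraints are in contact. Spheres are *isostatic*, with one contact per degree of freedom, and their critical force and gap laws rest on this property [1, 2]. Non-spherical particles are *hypostatic* and behave differently [3]. In the perceptron, the two cases correspond to negative and positive margin, that is, to a non-convex and a convex problem [4, 5].

Multilayer networks have given conflicting indications. Franz, Hwang and Urbani [6] studied constraints that depend on $K$ fields. They wrote the $K$-dimensional Parisi equations and argued from a scaling ansatz that only the direction normal to the boundary matters at isostatic jamming. For the parity machine they expected isostaticity at all values of the parameters. Geiger et al. [7] found hypostatic jamming in deep networks and attributed it to a prestress matrix that is not negative definite. These works leave open which property of a multidimensional constraint decides the outcome.

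The rigorous theory concerns a single field. The free energy of the spherical perceptron is now known [8] (see [9] for related results), and so are its force and gap laws at margin $-1$ [10]. An identity between the jamming exponents has been proved from the one-dimensional scaling equations [11]. With one field the boundary has no curvature.

Here we identify the deciding quantity for any $K$. We work with shared weights, as in the correlated perceptron of [6]. The equations of [6] then hold without an assumption of symmetry between hidden units, and we derive them. Complete proofs are in the Supplementary Material (SM).

**Definition.** The weights form a unit vector $w\in\mathbb R^N$. Pattern $\mu=1,\dots,M$ is a $K\times N$ matrix $\Xi^\mu$ of independent standard Gaussians, with fields $h^\mu=\Xi^\mu w$. The load $\alpha=M/N$ stays in a fixed compact subset of $(0,\infty)$.

The constraint is $h^\mu\in\mathcal R$, where $\mathcal R\subset\mathbb R^K$ is closed and has nonempty boundary. The gap $\Delta(h)$ is the signed distance to $\partial\mathcal R$, positive inside. Write $d(h)=\operatorname{dist}(h,\mathcal R)$, and let $\Pi(h)$ be a nearest point of $\mathcal R$. We assume throughout:

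**(R)** For some $r_0>0$, $\Delta$ is $C^3$ with bounded derivatives on $\{|\Delta|<r_0\}$. With $n=\nabla\Delta$, the function $h\cdot n$ is bounded on $\partial\mathcal R$.

Theorems 2 and 3 also need:

**(S)** Either $h\cdot n>0$ on all of $\partial\mathcal R$, or $h\cdot n<0$ on all of $\partial\mathcal R$.

We write $\nabla^2$ for the Hessian. The second fundamental form is $\mathrm{II}=-\nabla^2\Delta$, and the *Gaussian mean curvature* of the boundary is
$$\mathcal H(h)=h\cdot n(h)+\operatorname{tr}\mathrm{II}(h).$$

The loss and the contact numbers are
$$H(w)=\sum_\mu U(h^\mu),\quad U=\tfrac12d^2,\qquad z_\varepsilon(w)=\frac1N\#\{\mu:\Delta(h^\mu)\le\varepsilon\},\quad z=z_0 .$$
When $H>0$, set $p=(2H/N)^{1/2}$ and define the forces and the force-weighted curvature by
$$f_\mu=\frac{d(h^\mu)}p,\qquad \Lambda=\frac1N\sum_\mu f_\mu\,\mathcal H(\Pi(h^\mu)).$$

**Results.**

**Theorem 1 (isostaticity).** *Assume (R). For every $\delta>0$ there is $\varepsilon>0$ such that, with probability tending to one, every local minimum with $0<H\le\varepsilon N$ satisfies $z\le1+\delta$, and satisfies $z\ge1-\delta$ if $\Lambda\le-\delta$. If $\mathcal H<0$ on $\partial\mathcal R$, then $\varepsilon$ can be chosen so that all these minima have $|z-1|\le\delta$.*

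**Theorem 2 (hypostaticity).** *Assume (R), (S), and $\mathcal H>0$ on $\partial\mathcal R$. There is $\varepsilon>0$ such that, for every $e_0>0$, with probability tending to one, every global minimum with $e_0\le H/N\le\varepsilon$ satisfies*
$$z\le z_\varepsilon<1-\varepsilon .$$

The deficit $\varepsilon$ does not depend on $e_0$, so it survives the jamming limit. Small positive energies do occur. Indeed, $\min H/N$ concentrates, vanishes at small load and is positive at large load, while one more pattern changes $\mathbb E\min H$ by $O(1)$.

| Constraint | $\mathcal H$ | Isostatic | Hypostatic ground states |
|---|---|---|---|
| perceptron, $h\ge\sigma$ | $\sigma$ | $\sigma<0$ | $\sigma>0$ |
| parity, $h_1h_2\ge\sigma$ | $2\sigma(\lvert h\rvert^{-1}+\lvert h\rvert^{-3})$ | $\sigma<0$ | $\sigma>0$ |
| soft parity, $\prod_{i\le K}\operatorname{erf}h_i\ge\sigma$ | has the sign of $\sigma$ | $-1<\sigma<0$ | $0<\sigma<1$ |
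| ball, $\lvert h\rvert\le r$ | $(K-1)/r-r$ | $r^2>K-1$ | $r^2<K-1$ |

The third row uses the concavity of $\log\operatorname{erf}$ on $(0,\infty)$. The second row shows that the expectation of [6] for the parity machine fails in a model obeying the same equations. The last shows that strictly convex constraints can jam isostatically.

The third result concerns Gibbs measures at inverse temperature $\beta$, with a regularized loss and the usual vanishing random perturbation. As $N\to\infty$, a state is described by an overlap law $\zeta$ and a diffusion $(X_s)_{0\le s\le1}$ in $\mathbb R^K$, driven by a Brownian motion $B$. Two replicas at overlap $q$ see the endpoints $X_1,X_1'$ of two copies that share their noise up to time $q$. Put
$$Y_q=\mathbb E[X_1\mid X_q],\qquad \chi(q)=\beta p\int_q^1\zeta([0,s])\,ds .$$
In a *jamming sequence* of such states, the energy tends to zero and the temperature does so much faster. Section I of the SM gives the exact definition, together with the versions of $p$, $f$ and $\Lambda$ for these states.

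**Theorem 3 (dimensional reduction).** *Assume (R) and (S). Along a subsequence of any isostatic jamming sequence, there are levels $q^{(1)}<q^{(2)}<\cdots$ in the support of $\zeta$ with $1-q^{(i)}\to\tau_i>0$ and $\chi(q^{(i)})\to a_i>0$. The following hold at $q=q^{(i)}$, in the limit along the subsequence followed by $i\to\infty$.*

*(i) $a_i\to0$ and $c\,a_i^{\,b}\le\tau_i=o(a_i^2)$, where $c>0$ and $b=12(2K+1)(K+4)$.*

*(ii) Outside an event of probability $o(\tau_i)$, every contact has $Y_q$ within $o(1)$ of the boundary, and the component of $X_1-Y_q$ orthogonal to $n(Y_q)$ equals that of $B_1-B_q$ up to $o(\sqrt{\tau_i})$.*

*(iii) The force in one replica and the gap in the other obey*
$$\alpha\,\mathbb E\big[f\,\Delta(X_1')_+\big]=(-\Lambda+o(1))\,\tau_i .\tag{1}$$

When $\mathcal H<0$, Theorem 1 provides isostatic jamming sequences. When $\mathcal H>0$, the two sides of (1) have opposite signs, and this proves Theorem 2.

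**Analytical approach.** Theorem 1 sharpens the stability argument of [2, 7]. On the motions that preserve all contacts, the trace of the Hessian is asymptotically proportional to $(1-z)\Lambda$. It is therefore enough for the trace of the prestress to be negative.

Theorem 2 is harder, because a pattern can jump between distant parts of $\mathcal R$ and replica symmetry may be broken. We use no Parisi formula and no scaling ansatz. Integration by parts on the sphere gives the self-consistency equations, and Gaussian comparison gives a weak form of replicon stability. Isostatic contacts saturate this stability bound, which forces $\chi$ to vanish at least as a power of $1-q$. Jumps are then rarer than every power of $1-q$, and a local expansion of the boundary yields (1).

**Conclusions.** For smooth constraints, the role of the perceptron's margin is played by the Gaussian mean curvature. We have not treated independent weights for each unit or corners such as those of ReLU units, and we have not computed critical exponents. As a heuristic check, inserting the usual scaling form into (1) gives $\kappa=2/(1+\gamma_{\rm gap})$ for the cage and gap exponents. This is the identity of [11].

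---

# Supplementary Material

Constants $c,C>0$ may depend on $\mathcal R$ and on the range of loads. Let $\Xi$ be the $KM\times N$ matrix of all patterns. With probability $1-e^{-cN}$, we have $\|\Xi\|\le C\sqrt N$ and
$$\sqrt N\|F\|_2\le C\big(\|F\|_1+|\Xi^TF|\big)\quad\text{for all }F\in\mathbb R^{KM}.$$
The latter is the robust null space property of Gaussian matrices [12, Chs. 6 and 9]. Suppose $|F_\mu\cdot h^\mu|\le C|F_\mu|+|F_\mu|^2$, as holds for $F_\mu=d(h^\mu)\,n(\Pi(h^\mu))$. Separating the component of $\Xi^TF$ along $w$ gives
$$\sqrt N\|F\|_2\le C\big(\|F\|_1+\|F\|_2^2+|(I-ww^T)\Xi^TF|\big).\tag{2}$$
Also, (R) implies that $\{|\Delta|\le\eta\}$ has volume at most $C\eta$ in each unit ball.

## I. Basic formalism

### Equilibrium states

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\varepsilon<r_0/2$ and $\beta\ge1$, let
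$$V=\min(U,\beta)+t\big(1-\psi(\Delta/\varepsilon)\big),\qquad t=\beta^{-1/2},\qquad F=-\nabla V .$$
Then $V$ is bounded, Lipschitz and semiconcave, and $F$ is continuous almost everywhere. Put $H_V=\sum_\mu V(h^\mu)$.

The Gibbs measure $\langle\cdot\rangle$ has density proportional to $\exp(-\beta H_V+H_{\rm pert})$. Here
$$H_{\rm pert}=N^{1/3}\sum_{k\ge1}2^{-k}x_kg_k(w),$$
where $x_k\in[1,2]$ and the $g_k$ are independent centered Gaussian fields of covariance $(w\cdot w')^k$. The expected suprema of $|H_{\rm pert}|$ and $|\nabla H_{\rm pert}|$ are $o(N)$.

Since $V$ is bounded, the logarithm of the partition function fluctuates by $O(\sqrt N)$. We can therefore use the following results of [13, Chs. 2 and 3]. The $x_k$ can be chosen, depending on $N$, so that the system with $M-1$ patterns satisfies the Ghirlanda–Guerra identities asymptotically. Every limit of its overlap array is then the array of the Ruelle cascade associated with a law $\zeta$ on $[0,1]$. We call such a subsequential limit an *equilibrium state*, and write $S=\operatorname{supp}\zeta$ and $q_M=\max S$.

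For two replicas let $q=w\cdot w'$. For smooth $\Psi$, the vector field $\Psi(q)(w'-qw)$ on the sphere has divergence $(1-q^2)\Psi'-(N-1)q\Psi$. Integration by parts gives, for $M$ or $M-1$ patterns,
$$\mathbb E\Big\langle\Psi(q)\Big[q-\frac\beta N\sum_\mu F(h^\mu)\cdot(h'^\mu-qh^\mu)\Big]\Big\rangle\to0 .\tag{3}$$
The second term in the bracket is at most $C_{\beta,\varepsilon}\sqrt{1-q^2}$, so $q_M<1$.

Define
$$p^2=\alpha\lim\mathbb E\langle|F(h^M)|^2\rangle,\qquad \Gamma=\beta p,\qquad \gamma(s)=\Gamma\zeta([0,s]),\qquad \chi(s)=\int_s^1\gamma .$$
Let $\varphi$ and $X$ solve
$$\partial_s\varphi+\tfrac12\big(\operatorname{tr}\nabla^2\varphi+\gamma|\nabla\varphi|^2\big)=0,\qquad\varphi(1,\cdot)=-V/p,$$
$$dX_s=\gamma(s)u_s\,ds+dB_s,\qquad u_s=\nabla\varphi(s,X_s),\qquad X_0=0 .$$
On $[q_M,1]$ the function $e^{\Gamma\varphi}$ solves the backward heat equation. Thus $\nabla\varphi$ is bounded, $\nabla^2\varphi=O((1-s)^{-1/2})$, and all space derivatives are bounded away from $s=1$. We denote the filtration of $B$ by $\mathcal F_s$.

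We use the standard cavity representation. For any $k$ replicas of the $M$-pattern system, the overlaps converge to the cascade array. Given the overlaps, the fields $h^M$ converge to the endpoints of copies of $X$, whose noises coincide up to the respective overlaps and are independent afterwards.

The argument does not depend on $K$. Adding the last pattern reweights the Gibbs measure by the bounded continuous factor $e^{-\beta V(h^M)}$. Polynomial approximation of the normalization shows that the resulting averages are continuous in the law of the overlap array. For a finite cascade, the Bolthausen–Sznitman invariance [14; 13, Ch. 4] preserves the law of the weights and tilts each Gaussian increment by $e^{\gamma\varphi}$. This gives the transition kernel of $X$. General $\zeta$ follows by approximation; see [15] for this formulation. Test functions of polynomial growth are allowed because the reweighting is bounded.

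In particular, $\alpha\mathbb E|u_1|^2=1$. The bound on $\|\Xi\|$ gives $\mathbb E|X_1|^2\le C$.

### Self-consistency

Put $Y_s=X_s+\chi(s)u_s$ and $y=I+\chi\nabla^2\varphi$, and write $y_s=y(s,X_s)$. Itô's formula, used as in [16], gives
$$du=\chi^{-1}(y-I)\,dB,\qquad dY=y\,dB,\qquad dy=-\frac\gamma\chi(y^2-y)\,ds+\text{martingale}.$$
For $K=1$, the last equation is the Fisher–KPP equation of [11].

It follows that $Y_s=\mathbb E[X_1|\mathcal F_s]$. The drift of $\chi y$ is $-\gamma y^2$, so from any starting point
$$\chi(s)y_s=\mathbb E\Big[\int_s^1\gamma(r)y_r^2\,dr\,\Big|\,\mathcal F_s\Big]\succeq0 .\tag{4}$$
Hence $\chi\varphi+|x|^2/2$ is convex. Evaluate its tangent inequality at $x+\chi\nabla\varphi$ and use $\varphi\le0$. This gives
$$|\nabla\varphi|^2\le-2\varphi/\chi .\tag{5}$$

**Lemma 1.** *Let $\lambda=\alpha\mathbb E[u_1\cdot X_1]+1/\Gamma$. For every $q\in S$,*
$$\alpha\mathbb E[u_q\cdot Y_q]=\lambda q,\tag{6}$$
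$$\alpha\mathbb E\operatorname{tr}(I-y_q)=1-\lambda\chi(q),\tag{7}$$
$$\alpha\mathbb E|u_q|^2=\int_0^q\chi^{-2}.\tag{8}$$

Equation (8) is the self-consistency equation of [6].

*Proof.* Equation (6) is the limit of (3) for $\zeta$-almost every $q$, and it extends to $S$ by continuity. Define
$$m(s)=\alpha\mathbb E[u_s\cdot Y_s]-\lambda s,\qquad k(s)=\alpha\mathbb E\operatorname{tr}(I-y_s)+\lambda\chi(s)-1 .$$
Then $m'=\alpha\chi^{-1}\mathbb E\operatorname{tr}(y^2-y)-\lambda$ and $k'=\gamma m'$. Since $m$ vanishes on the support of $d\gamma$, the function $k-\gamma m$ is constant. Both $k$ and $\gamma m$ tend to $-1$ as $s\to1$. Thus $k=\gamma m$, which gives (7).

Next let $\rho(s)=\alpha\mathbb E|u_s|^2-\int_0^s\chi^{-2}$. Using $(y-I)^2=(y^2-y)+(I-y)$, we find
$$\rho'=\frac{\chi m'+k}{\chi^2}=\Big(\frac m\chi\Big)' .$$
Also $\rho(0)=\alpha|u_0|^2=m(0)/\chi(0)$. Hence $\rho=m/\chi$, which gives (8). ∎

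### Jamming sequences

A sequence of equilibrium states, with parameters $(\alpha_j,\varepsilon_j,\beta_j)$, is a *jamming sequence* if
$$\varepsilon\to0,\quad p\to0,\quad\beta\varepsilon^2p^2\to\infty,\quad\mathbb E\,d(X_1)^2\le Cp^2,\quad\mathbb E|u_1|\ge c .$$
It is *isostatic* if $\liminf\alpha\,\mathbb P(\Delta(X_1)\le2\varepsilon)\ge1$.

**Lemma 2.** *Let $\varepsilon_j,\delta_j\to0$. Suppose that for each $j$, along some sequence $N\to\infty$ with $M/N\to\alpha_j$:*

- *$\mathbb E\min H/N\to e_j>0$, where $e_j\to0$;*
- *with probability bounded away from zero, some ground state has $z_{\varepsilon_j}\ge1-\delta_j$.*

*Then equilibrium states taken along these sequences, with $\beta_j$ large enough, form an isostatic jamming sequence.*

*Proof.* Fix $j$ and let $\beta\to\infty$ after $N\to\infty$. The quantity $\min H/N$ concentrates by Gaussian concentration, and $\min H_V/N$ concentrates by bounded differences. Evaluating $H_V$ at the given ground state therefore yields
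$$\limsup_N\mathbb E\min H_V/N\le e+t(\alpha-1+\delta).$$

The function $H_V$ is $CN$-Lipschitz. Restricting the partition function to a ball of radius $1/\beta$ about a minimizer gives
$$\limsup_N\mathbb E\big[\langle H_V\rangle-\min H_V\big]/N\le C\beta^{-1}\log\beta=o(t).\tag{9}$$

On $\{U\ge\beta\}$ the potential $V$ is maximal, so reweighting by $e^{-\beta V}$ can only decrease mass there. Thus $\mathbb E[U(X_1);U(X_1)\ge\beta]$ is at most its value for a standard Gaussian, which is $O(e^{-c\beta})$.

We also have $\alpha\mathbb EU(X_1)\ge e$. Together, these bounds imply
$$\alpha\mathbb EU(X_1)\to e,\qquad p^2\to2e,\qquad\alpha\mathbb E\psi(\Delta(X_1)/\varepsilon)\ge1-\delta-o(1).$$
Since $H\ge\min H$, they also imply that $\|F\|_2^2/N\to2e$ in $L^1$ under $\mathbb E\langle\cdot\rangle$, where $F_\mu=F(h^\mu)$.

By semiconcavity, one gradient step on the sphere shows that
$$H_V(w)-\min H_V\ge c\,|(I-ww^T)\Xi^TF|^2/N .$$
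So (9) makes the last term of (2) negligible, and (2) gives $p\le C(\mathbb E|F(X_1)|+p^2)+o(1)$. For small $e$, this says $\mathbb E|u_1|\ge c$. ∎

For a jamming sequence, set
$$\hat X=\Pi(X_1),\qquad f=p^{-1}d(X_1)\mathbf 1_{U(X_1)<\beta},\qquad\hat u=f\,n(\hat X).$$
Then $\|X_1-\hat X\|_2\to0$, $\|u_1-\hat u\|_\infty\to0$, $\alpha\mathbb Ef^2\le1$ and $\mathbb Ef\ge c$. Passing to a subsequence, we define
$$\Lambda=\lim\alpha\mathbb E[f\,\mathcal H(\hat X)],\qquad\lambda_*=\lim\lambda=\lim\alpha\mathbb E[f\,\hat X\cdot n(\hat X)].$$
By Cauchy–Schwarz, $\mathbb E[f;|\hat X|>L]\le C/L$. A positive amount of force therefore stays in a compact set. Consequently,
$$\text{(S)}\ \Rightarrow\ \lambda_*\ne0,\qquad\qquad\mathcal H>0\ \Rightarrow\ \Lambda>0 .\tag{10}$$

## II. A stability bound

For a positive semidefinite matrix $\Sigma$, define
$$J(\Sigma)=\operatorname{tr}(\Sigma^{1/2}-I)^2=\sup_{W\prec I}\big[\operatorname{tr}W\Sigma-\operatorname{tr}W(I-W)^{-1}\big].$$
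The second expression shows that $J$ is convex.

**Lemma 3.** *Let $\Sigma_q=\operatorname{Cov}(X_1|\mathcal F_q)$. For $q\in S$,*
$$\alpha\mathbb EJ\big(\Sigma_q/(1-q)\big)\le1,\qquad\alpha\mathbb EJ(y_q)\le1 .\tag{11}$$

Replicon stability would read $\alpha\mathbb E\operatorname{tr}(y_q-I)^2\le1$, which is stronger. The first bound is related to the Gaussian comparison bounds of [17, 18]. The use of many replicas to gain uniformity comes from [19].

*Proof.* Fix $\kappa\in(0,1)$, on which constants may now depend. Let $J_\kappa$ be the supremum restricted to $-\kappa^{-1}I\preceq W\preceq(1-\kappa)I$. For a family $W=(W_\mu)$ of such matrices, put
$$\mathbf M=\frac1N\sum_\mu\Xi^{\mu T}W_\mu\Xi^\mu,\qquad\ell=1+\frac1N\sum_\mu\operatorname{tr}W_\mu(I-W_\mu)^{-1}.$$

Gordon's inequality [20] states that, for closed $T\subset\mathbb R^{KM}$,
$$\mathbb P(\Xi v\in T\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,T)\le|g'|),$$
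where $g\in\mathbb R^{KM}$ and $g'\in\mathbb R^N$ are independent standard Gaussians. Take $T=\{x:x^TWx\ge N(\ell+\eta)\}$ and use
$$x^TWx\le|x-g|^2+g^TW(I-W)^{-1}g .$$
For each fixed $W$, this gives $\mathbf M\preceq\ell+\eta$ with probability $1-o(1)$, uniformly in $W$.

On $\{\|\Xi\|\le C\sqrt N\}$, the Frobenius norm of $(\mathbf M-\ell-\eta)_+$ is $CN^{-1/2}$-Lipschitz in $\Xi$. By Gaussian isoperimetry, it exceeds $\eta\sqrt k$ on this set with probability at most $e^{-c\eta^2kN}$. For large $k$, this permits a union bound over an $\eta$-net of families $W$, which has size $e^{C_\eta N}$.

Thus, with probability tending to one, the mean of the top $k$ eigenvalues of $\mathbf M$ is at most $\ell+C\eta$ for all $W$ simultaneously. Optimizing over $W$ gives
$$\frac1N\sum_\mu J_\kappa\Big(\frac1k\sum_{i\le k}(\Xi^\mu v_i)(\Xi^\mu v_i)^T\Big)\le1+C\eta$$
for all $v_1,\dots,v_k$ whose Gram matrix is within $\eta$ of $I$.

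Apply this to $v_i=(w^{2i-1}-w^{2i})/\sqrt{2(1-q)}$, on the event that all overlaps of $2k$ replicas are within a small $\theta$ of $q$. Because $q\in S$, this event has positive probability in the cascade. Let $N\to\infty$ and then $\theta\to0$. The fields of the replicas become conditionally independent given $\mathcal F_q$. Letting $k\to\infty$, $\eta\to0$ and $\kappa\to0$ proves the first bound.

For the second, let $\nu$ be the measure on $[q,1]$ with $\nu([q,s])=\gamma(s)$. It is supported in $S$. Since $\Sigma_s=\mathbb E[\int_s^1y_r^2\,dr|\mathcal F_s]$, equation (4) reads
$$y_q=\int\mathbb E\Big[\frac{\Sigma_s}{1-s}\,\Big|\,\mathcal F_q\Big]\frac{(1-s)\,\nu(ds)}{\chi(q)} .$$
The last factor is a probability measure, so Jensen's inequality completes the proof. ∎

## III. Scaling near the SAT/UNSAT transition

In this section and the next, we assume (S) and fix an isostatic jamming sequence. Constants may depend on the sequence.

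By (7), (10) and (11), $\chi\le C$ on $S$. The same bound holds on $[0,1]$, since $\chi$ is nonincreasing and is constant below $\min S$. Together with (8), this gives
$$1-q_M\le\frac C\Gamma,\qquad\int_0^{q_M}\chi^{-2}\le1,\qquad q_M-s\le\chi(s)^2 .\tag{12}$$
In particular, $\chi(0)\ge1-o(1)$.

### Bounds on the flow

For any $x_*\in\mathcal R$, we have $V\le\frac12|\cdot-x_*|^2+t$. Comparison with the explicit solution for this quadratic terminal condition gives
$$\begin{aligned}-\varphi(s,x)&\le\frac{d(x)^2}{2(\chi(s)+p)}+\frac K2\int_s^1\frac{dr}{\chi(r)+p}+\frac tp\\&\le\frac{d(x)^2}{2\chi(s)}+\frac K2\sqrt{1-s}+o(1).\end{aligned}\tag{13}$$
The second line uses (12) and Cauchy–Schwarz.

Conversely, Itô's formula gives
$$-\varphi(s,x)=\mathbb E\Big[\frac{V(X_1)}p+\frac12\int_s^1\gamma|u|^2\,\Big|\,X_s=x\Big].$$
Since $\int_s^1\gamma|u|^2\ge|\int_s^1\gamma u|^2/\chi(s)$, we obtain
$$-\varphi(s,x)\ge\mathbb E\min\Big\{\frac{d(x+B_1-B_s)^2}{2(\chi(s)+p)},\frac\beta p\Big\}.\tag{14}$$

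Finally, the density $\varrho_s$ of $X_s$ satisfies
$$\|\varrho_s\|_2^2\le Cs^{-K/2}\chi(s)^{-K}.\tag{15}$$
Indeed, by (4) the drift has divergence at least $-K\gamma/\chi$. The Fokker–Planck equation then gives
$$\frac d{ds}\|\varrho\|_2^2\le-\|\nabla\varrho\|_2^2+\frac{K\gamma}\chi\|\varrho\|_2^2 .$$
Nash's inequality [21] is $\|\nabla\varrho\|_2^2\ge c\|\varrho\|_2^{2+4/K}$. Hence $v=(\chi/\chi(0))^K\|\varrho\|_2^2$ obeys $v'\le-cv^{1+2/K}$, and (15) follows.

### Isostaticity makes the susceptibility vanish

**Lemma 4.** *If $q_j\in S_j$, $q_j\to q_*\ge1/2$ and $\chi_j(q_j)\to a>0$, then $1-q_*\ge ca^b$.*

*Proof.* Fix $\tau\in(1-q_*,1]$, write $q=q_j$, and take $j$ large. Set
$$\eta=\tau^{1/6},\qquad\delta=1/L=\eta^{1/(4K+2)} .$$
We first show that almost every contact produces an eigenvalue of $y_q$ below $\delta$.

Consider the convex functions
$$\Theta=\chi(q)\varphi(q,\cdot)+\tfrac12|x|^2,\qquad\Theta_0=\tfrac12(|x|^2-d^2)=\max_{x'\in\mathcal R}\big(x\cdot x'-\tfrac12|x'|^2\big).$$
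They satisfy $\nabla\Theta(X_q)=Y_q$, $\nabla^2\Theta=y$, and $\nabla\Theta_0=\Pi$ almost everywhere. By (13) and (14), $|\Theta-\Theta_0|\le CL\sqrt\tau$ on the ball $B_{3L}$.

By convexity, their gradients are $O(L)$ on $B_{2L}$. Their Laplacians are positive measures, and therefore have mass $O(L^K)$ against a smooth cutoff of $B_L$. Integration by parts gives
$$\int_{B_L}|\nabla\Theta-\Pi|^2\le CL^{K+1}\sqrt\tau .$$

Define three subsets of $B_L$:

- $E_1=\{|\nabla\Theta-\Pi|>\eta\}$, of volume at most $CL^{K+1}\eta$.
- $E_2=\{0\le\Delta\le3\eta\}$, of volume at most $CL^K\eta$.
- $E_3=\{x\notin\mathcal R\cup E_1:\ y(q,x)\succ\delta I\}$.

The map $\nabla\Theta$ is injective on $E_3$, has Jacobian at least $\delta^K$ there, and sends $E_3$ into $\{|\Delta|\le\eta\}\cap B_{CL}$. So $E_3$ has volume at most $CL^K\eta\delta^{-K}$.

The union of the three sets has volume at most $C\sqrt\eta$. By (15), it contains $X_q$ with probability at most $Ca^{-K/2}\delta$. Moreover, $\mathbb P(|X_q|>L)\le C/L^2$, and the first bound in (11) gives $\mathbb P(|X_1-Y_q|>\eta)\le C\tau/\eta^2$.

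Outside these events, suppose $\Delta(X_1)\le2\varepsilon\le\eta$. If $X_q$ were in $\mathcal R$, we would have $|X_1-X_q|\le2\eta$ and hence $X_q\in E_2$. So $X_q\notin\mathcal R$. Since $X_q\notin E_3$, the event
$$\mathcal E=\{\text{the least eigenvalue of }y_q\text{ is at most }\delta\}$$
occurs. Isostaticity now yields $\alpha\mathbb P(\mathcal E)\ge1-Ca^{-K/2}\delta$.

Put $\omega=a^{-K/2}\sqrt\delta$. We claim that $a\le C\sqrt\omega$. Since $a\le C$, we may assume that $\omega$ is small. Let $\sum'$ run over the eigenvalues $\xi$ of $y_q$, omitting the least one on $\mathcal E$. By (11),
$$\alpha\mathbb P(\mathcal E)(1-\sqrt\delta)^2+\alpha\mathbb E{\sum}'(1-\sqrt\xi)^2\le1 .$$
Therefore $\alpha\mathbb P(\mathcal E)=1+O(\omega)$, and the second term is $O(\omega)$. Using $|1-\xi|\le2|1-\sqrt\xi|+(1-\sqrt\xi)^2$, we obtain
$$\alpha\mathbb E\operatorname{tr}(I-y_q)=1+O(\sqrt\omega).$$
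Equation (7) and $\lambda_*\ne0$ prove the claim.

The claim says that $a^{K+4}\le C\delta$, or equivalently $\tau\ge ca^b$. Finally let $\tau\downarrow1-q_*$. ∎

### Proof of Theorem 3(i)

Since $q_M\to1$, Lemma 4 gives $\chi(q_M)\to0$. For $\theta\in(0,1/4]$ and large $j$, define
$$q^-=\max\{q\in S:\chi(q)\ge\theta\},\qquad q^+=\min\{q\in S:\chi(q)\le\theta\}.$$
The function $\chi$ is affine between these points. By (12),
$$q^+-q^-=\chi(q^-)\chi(q^+)\int_{q^-}^{q^+}\chi^{-2}\le C\chi(q^+),\qquad1-q^+\le\chi(q^+)^2+o(1).$$
If $\chi(q^+)\to0$ along a subsequence, then $q^-\to1$ while $\chi(q^-)\ge\theta$, contrary to Lemma 4. Hence every limit of $\chi(q^+)$ lies in $(0,\theta]$.

Let $\theta\to0$ and diagonalize. We obtain levels $q^{(i)}$ with $1/4\ge a_i\downarrow0$ and $ca_i^b\le\tau_i\le a_i^2$. We thin them so that $\tau_{i+1}/\tau_i\to0$, and arrange that
$$r_i=\lim_j\alpha\mathbb E|u_{q^{(i)}}|^2$$
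exists. The $r_i$ increase and are at most $1$, so $r_{i+1}-r_i\to0$. By (8), $r_{i+1}-r_i\ge(\tau_i-\tau_{i+1})/a_i^2$. Thus $\tau_i=o(a_i^2)$. ∎

## IV. Forces and gaps at the jamming transition

Write $q=q^{(i)}$, $a=a_i$ and $\tau=\tau_i$. Limits are taken first in $j$ and then in $i$. An event is *negligible* if the upper limit in $j$ of its probability is $O(a^m)$ for every $m$. Since $\tau\ge ca^b$, this is smaller than every power of $\tau$.

### Jumps are negligible

Let $s_0=q^{(1)}$. On $[0,s_0]$, the functions $\gamma$ and $1/\chi$ are bounded uniformly in $j$. By (5) and (13), the drift of $X$ has uniformly linear growth there. So $X_{s_0}$ and $\varphi(s_0,X_{s_0})$ have bounded moments of all orders.

For $s\ge s_0$, we have $\gamma(s)\ge\chi(0)-\chi(s_0)\ge1/2$. Since $d\varphi=\frac12\gamma|u|^2ds+u\cdot dB$, the process $e^{-\varphi(s,X_s)/2}$ is a supermartingale from time $s_0$. The maximal inequality, conditionally on $\mathcal F_{s_0}$, shows that
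$$\Phi^*=\sup_{s\ge s_0}\big(-\varphi(s,X_s)\big)$$
has bounded moments of all orders.

With $\tilde B=B_1-B_q$, we have
$$X_1-Y_q=\tilde B+\int_q^1\gamma(s)(u_s-u_q)\,ds .\tag{16}$$
By (5) and $\chi'=-\gamma$,
$$D:=\int_q^1\gamma(s)\big(|u_s|+|u_q|\big)ds\le3\sqrt{2\Phi^*\chi(q)} .$$
Thus, outside a negligible event,
$$D\le a^{1/3},\qquad|\tilde B|\le\sqrt\tau\,a^{-1/10},\qquad|\hat X-Y_q|\le2a^{1/3}.\tag{17}$$

### Proof of Theorem 3(ii)

By (17), apart from a negligible event, contacts occur only on
$$\Omega=\{|\Delta(Y_q)|\le2a^{1/3}\}\in\mathcal F_q .$$
On $\Omega$, let $x_0$ be the boundary point nearest to $Y_q$. Put
$$n_0=n(x_0),\qquad P_0=I-n_0n_0^T,\qquad\mathrm{II}_0=\mathrm{II}(x_0).$$
In a ball of fixed radius about $x_0$, the allowed region is $\{x_0+T+\nu n_0:\nu\ge G(T)\}$, where $T\perp n_0$. The function $G$ has uniform $C^3$ bounds, with $G(0)=0$, $\nabla G(0)=0$ and $\nabla^2G(0)=\mathrm{II}_0$.

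Let $(T,\nu)$ be the coordinates of $\hat X$. If $f>0$ and (17) holds, then
$$\nu=G(T),\qquad\hat u=f_0\big(n_0-\nabla G(T)\big),\qquad f_0=\hat u\cdot n_0 .\tag{18}$$

Suppose that $|T|\le Z$ on $\Omega$ outside a negligible event $\mathcal N$, which we take to include the failure of (17). Then
$$|P_0\hat u|\le CZ\,\hat u\cdot n_0+Cf\mathbf 1_{\mathcal N}.$$
Taking conditional expectations gives, for $s\ge q$,
$$|P_0u_s|\le CZ|u_s|+C\,\mathbb E[f\mathbf 1_{\mathcal N}|\mathcal F_s]+o_j(1).$$

Insert this in (16). The contribution of $\mathcal N$ has mean at most $C\,\mathbb P(\mathcal N)^{1/2}$. By Markov's inequality, outside a new negligible event,
$$|T-P_0\tilde B|\le CZa^{1/3}+\tau .$$
We may therefore replace $Z$ by $CZa^{1/3}+2\sqrt\tau a^{-1/10}$.

Start from $Z=2a^{1/3}$. Since $\tau\ge ca^b$, a number of steps depending only on $b$ reaches $Z=3\sqrt\tau a^{-1/10}$. Thus, on $\Omega$ and outside a negligible event,
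$$|T|\le3\sqrt\tau\,a^{-1/10},\qquad|T-P_0\tilde B|\le\sqrt\tau\,a^{1/5}.\tag{19}$$
Since $T=P_0(\hat X-Y_q)$ and $\|X_1-\hat X\|_2\to0$, this proves (ii). ∎

### Proof of Theorem 3(iii)

Primes denote a second replica branching at $q$. Equation (6) gives
$$\alpha\mathbb E[u_1\cdot(X_1'-X_1)]=-\lambda(1-q)+1/\Gamma .$$
Hence
$$\alpha\mathbb E[\hat u\cdot(\hat X'-\hat X)]\to-\lambda_*\tau .\tag{20}$$

Negligible events contribute $o(\tau)$ to the expectations below. Indeed, $f$ is bounded in $L^2$, and $|\hat X-Y_q|\le|\tilde B|+D+d(X_1)$. The first two terms are bounded in $L^4$, and the last vanishes in $L^2$.

On $\Omega$, when (17) and (19) hold for both replicas, (18) gives
$$\hat u\cdot(\hat X'-\hat X)=f_0\big[\nu'-G(T')\big]+f_0\big[G(T')-G(T)-\nabla G(T)\cdot(T'-T)\big].$$
The first term equals $f\Delta(X_1')_+(1+O(a^{1/3}))$. By Taylor's formula and (19), the second bracket equals
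$$\tfrac12\mathrm{II}_0(\tilde B'-\tilde B,\tilde B'-\tilde B)+O(\tau a^{1/10}).$$

It remains to decouple this quadratic form from the force. For $s\ge q$, define the martingale
$$\mathcal M_s=\mathrm{II}_0(B_s-B_q,B_s-B_q)-(s-q)\operatorname{tr}\mathrm{II}_0 .$$
Averaging over the independent increment $\tilde B'$ turns the quadratic form, with its factor $\frac12$, into $(1-q)\operatorname{tr}\mathrm{II}_0+\frac12\mathcal M_1$. With $q'=q^{(i+1)}$,
$$\begin{aligned}\mathbb E[\mathbf 1_\Omega(u_1\cdot n_0)\mathcal M_1]={}&\mathbb E\big[\mathbf 1_\Omega\big((u_{q'}-u_q)\cdot n_0\big)\mathcal M_{q'}\big]\\&+\mathbb E\big[\mathbf 1_\Omega(u_1\cdot n_0)(\mathcal M_1-\mathcal M_{q'})\big].\end{aligned}$$
By Cauchy–Schwarz, its absolute value is asymptotically at most
$$C\tau_i\sqrt{r_{i+1}-r_i}+C\sqrt{\tau_i\tau_{i+1}}=o(\tau).$$

Finally, by (17) and the uniform continuity of $n$ and $\mathrm{II}$,
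$$\alpha\mathbb E[\mathbf 1_\Omega f_0\operatorname{tr}\mathrm{II}_0]=\alpha\mathbb E[f\operatorname{tr}\mathrm{II}(\hat X)]+o(1)=\Lambda-\lambda_*+o(1).$$
So (20) becomes
$$-\lambda_*\tau=(1+o(1))\,\alpha\mathbb E[f\Delta(X_1')_+]+(\Lambda-\lambda_*)\tau+o(\tau),$$
which is (1). ∎

### Proof of Theorem 2

Suppose the conclusion fails for a sequence $\varepsilon_j\to0$. For each $j$, pass to a subsequence in $N$ along which the failure probability stays positive and both $M/N$ and $\mathbb E\min H/N$ converge. By concentration, the limiting energy $e_j$ lies in $(0,\varepsilon_j]$.

Lemma 2, with $\delta_j=\varepsilon_j$, produces an isostatic jamming sequence. The left side of (1) is nonnegative, so $\Lambda\le0$. This contradicts (10). ∎

## V. Contacts at local minima

For a set $\mathcal C$ of at most $N$ patterns and unit vectors $(n_\mu)_{\mu\in\mathcal C}$, let $Q$ be the orthogonal projector onto
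$$\{v:n_\mu\cdot\Xi^\mu v=0\text{ for all }\mu\in\mathcal C\}.$$
Write $P_\mu=I-n_\mu n_\mu^T$.

**Lemma 5.** *For every $\eta>0$, with probability tending to one, all such choices satisfy*
$$0\le\operatorname{tr}Q-(N-|\mathcal C|)\le\eta N,\qquad\sum_{\mu\in\mathcal C}\big\|\Xi^\mu Q\,\Xi^{\mu T}-(N-|\mathcal C|)P_\mu\big\|\le\eta N^2 .$$

*Proof.* Let $A$ have rows $n_\mu^T\Xi^\mu$. Put $T^\mu=P_\mu\Xi^\mu$ and
$$Q_\theta=\big(I+A^TA/(\theta N)\big)^{-1}\succeq Q .$$
Define
$$Z=\sum_{\mu\in\mathcal C}\big\|T^\mu Q_\theta T^{\mu T}-(N-|\mathcal C|)P_\mu\big\|+N\big(\operatorname{tr}Q_\theta-N+|\mathcal C|\big).$$
For fixed $(\mathcal C,n)$, the matrix $A$ is standard Gaussian and independent of the $T^\mu$. The Marchenko–Pastur law and the variance of Gaussian quadratic forms give $\mathbb EZ\le C\sqrt\theta N^2+o(N^2)$.

On $\{\|\Xi\|\le C\sqrt N\}$, the resolvent identity shows that $Z$ is $C_\theta N$-Lipschitz in $(A,T)$ for the Frobenius norm. Hence $Z\le C\sqrt\theta N^2$ on this set, except with probability $e^{-c_\theta N^2}$.

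Moving every $n_\mu$ by at most $\kappa$ changes $Z$ by at most $C_\theta\kappa N^2$. A union bound over $e^{C_\theta N}$ choices therefore makes the estimate uniform in $(\mathcal C,n)$.

To finish, note that $\Xi^\mu Q=T^\mu Q$ for $\mu\in\mathcal C$, and
$$\sum_\mu\|T^\mu(Q_\theta-Q)T^{\mu T}\|\le\|\Xi\|^2\operatorname{tr}(Q_\theta-Q)\le CZ .$$
Take $\theta$ small. ∎

### Proof of Theorem 1

*Upper bound.* Suppose $H(w)\le\eta^2N$ and $z(w)\ge1+\delta$. At the nearest point of an $\eta$-net of the sphere, at least $(1+\delta/2)N$ patterns have $|\Delta|\le C_\delta\eta$. The probability that some net point has this property is at most
$$(3/\eta)^N\,2^M\,(C_\delta\eta)^{(1+\delta/2)N}.$$
This tends to zero for small $\eta$.

*Lower bound.* Let $w$ be a local minimum with $H>0$ and contact set $\mathcal C$. Write $d_\mu=d(h^\mu)$, $\Pi_\mu=\Pi(h^\mu)$, $n_\mu=n(\Pi_\mu)$ and $F_\mu=d_\mu n_\mu$.

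For $\mu\in\mathcal C$, replace $U$ near $h^\mu$ by $\Delta^2/2$ if $d_\mu<r_0/2$, and by $|h-\Pi_\mu|^2/2$ otherwise. These functions are $C^2$, dominate $U$, and agree with it at $h^\mu$. So $w$ is also a local minimum of the modified loss.

The gradient of the $\mu$-th function is $-F_\mu$. Its Hessian restricted to $n_\mu^\perp$ is
$$W_\mu=d_\mu\mathrm{II}(\Pi_\mu)+O(d_\mu^2),\qquad\|W_\mu\|\le Cd_\mu .$$
The optimality conditions on the sphere give $(I-ww^T)\Xi^TF=0$ and
$$\sum_{\mu\in\mathcal C}(\Xi^\mu v)^TW_\mu(\Xi^\mu v)+|v|^2\sum_\mu F_\mu\cdot h^\mu\ge0$$
for every $v\perp w$ with $n_\mu\cdot\Xi^\mu v=0$ on $\mathcal C$.

Suppose $z\le1-\delta$. Sum this inequality over an orthonormal basis of these vectors $v$, and divide by $pN^2$. There are two errors to control.

- The condition $v\perp w$ removes at most one direction from the range of $Q$, which costs $O(N^{-1/2})$.
- Each error matrix in Lemma 5 has norm $O(N)$, and $\sum_\mu f_\mu^2=N$. By Cauchy–Schwarz, their total contribution is $O(\sqrt\eta)$.

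Since $F_\mu\cdot h^\mu=d_\mu\,\Pi_\mu\cdot n_\mu-d_\mu^2$, we obtain
$$0\le(1-z)\Lambda+C(\sqrt\eta+p)+o(1).$$
For small $\eta$ and $p$, this excludes $\Lambda\le-\delta$.

Finally, suppose $\mathcal H<0$. For small $p$, force balance and (2) give $N^{-1}\sum_\mu f_\mu\ge c$. The patterns with $|h^\mu|>L$ contribute at most $C/L$ to this sum. Since $\mathcal H$ is continuous and strictly negative, it follows that $\Lambda\le-c'$ at all these minima. Apply the preceding bound with $\min(\delta,c')$ in place of $\delta$. ∎
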